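# Exact Tilt Limit of a Velocity-Constrained Bicopter with Nonnegative Rotor Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that velocity constraints alone can confine the attitude of a planar bicopter whose rotor forces are nonnegative, however large these forces may be. Let $A$ and $B$ be the horizontal and vertical speed bounds in units of $\sqrt{gJ/(m\ell)}$, where $m$, $J$, and $\ell$ are the mass, inertia, and arm length. Without position constraints, a hover-to-hover flight within these bounds can turn upside down if $B(A+B)>\pi/2$, and cannot if $B(A+B)\le 1/9$. For every pair of bounds that rules out inversion, the supremum of the tilt is determined exactly in terms of an explicit four-phase maneuver. The upper bound applies to every controller and persists under position constraints and rotor saturation. For a published example with speed bounds of 0.5 m/s, the tilt limit imposed by the speed bounds lies between $20.0^\circ$ and $20.8^\circ$.

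**keywords:** velocity constraints, unidirectional rotors, performance limits, multicopter.

## I. Introduction

Multicopters that work near people or structures are commonly required to respect position and speed bounds. Portella Delgado and Goel [1] encode these bounds for a bicopter as a box, and design a backstepping controller intended to keep the box invariant from any initial attitude. The box places no restriction on the attitude, and the model allows rotor forces of either sign. A conventional rotor, however, only pushes. Every moment then comes with a force, and that force uses up part of the permitted velocity range. This raises the question of whether the safe set contains a hidden attitude constraint and, if so, what that constraint is.

Constrained planners usually impose speed and tilt bounds separately, or obtain the tilt bound from an acceleration bound [2], [3]. Performance limits have been computed numerically, through time-optimal planar maneuvers [4] and through conservative approximations of the viability kernel of a fully actuated vehicle [5]. The barrier functions in [6] include a conservative allowance for reorienting the thrust. Tracking with unidirectional thrust is treated in [7], but the angular acceleration is a free input there, and in such a model speed bounds do not limit the tilt. Controllability with unilateral thrusters is studied in [8]. We are not aware of an earlier tilt bound derived from speed bounds.

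The closest mathematical result is the sharp Landau–Kolmogorov inequality [9],

$$\|f'\|_\infty^3\le \tfrac98\,\|f\|_\infty^2\,\|f'''\|_\infty ,$$

for functions on $\mathbb R$. With $f$ the horizontal velocity, it answers the question for the small-angle model at constant altitude. It does not bound the tilt of the actual vehicle, which can use short bursts of large thrust, fall freely between them, and possibly flip.

This paper answers the question for the nonlinear planar model with unbounded nonnegative rotor forces. The main contribution is the exact tilt limit for every velocity box that rules out inversion. The proof pairs an explicit maneuver with an integral inequality that holds along every noninverted flight, including flights in which the attitude oscillates. We also determine, up to a constant factor, which boxes rule out inversion, and give closed-form bounds that recover the constant $9/8$ in a small-speed limit. The use of multipliers to certify optimality under state constraints is classical [10]. The inequality, the multipliers that make it sharp, and the maneuver are constructed here.

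Section II formulates the problem. Section III constructs the maneuver and proves its optimality. Section IV evaluates the result for the vehicle in [1], and Section V lists what remains open.

## II. Bicopter Dynamics

As in [1], the bicopter is modeled by

$$m\ddot r_1=-F\sin\theta,\qquad m\ddot r_2=F\cos\theta-mg,\qquad J\ddot\theta=M,$$

where $F=f_1+f_2$ and $M=(f_2-f_1)\ell$. We assume that $f_1,f_2\ge0$, which is equivalent to $|M|\le \ell F$. The angle $\theta$ takes values in $\mathbb R$.

Define $\rho\triangleq J/(m\ell)$, measure time in units of $\sqrt{\rho/g}$, and set

$$v_1\triangleq-\frac{\dot r_1}{\sqrt{g\rho}},\qquad v_2\triangleq\frac{\dot r_2}{\sqrt{g\rho}},\qquad a\triangleq\frac{F}{mg}.$$

The state $(v_1,v_2,\theta,\dot\theta)$ then satisfies

$$\dot v_1=a\sin\theta,\qquad \dot v_2=a\cos\theta-1,\qquad |\ddot\theta|\le a. \tag{1}$$

The inputs $a$ and $\ddot\theta$ are measurable and bounded on finite intervals, with no prescribed upper bound. A trajectory is *safe* if, at all times,

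$$|v_1|<A,\qquad |v_2|<B, \tag{2}$$

where $A,B>0$. In the notation of [1], $A=\overline x_{21}/\sqrt{g\rho}$ and $B=\overline x_{22}/\sqrt{g\rho}$. Position bounds are discussed in Remark 1.

*Hover* means $v_1=v_2=\dot\theta=0$ and $\theta\in2\pi\mathbb Z$. A state is *recoverable* if a safe trajectory takes it to hover in finite time. A *flight* is a safe trajectory of finite duration that starts at hover with $\theta=0$ and ends at hover. Its *peak* is $\max|\theta|$, and it is *inverted* if its peak is at least $\pi$. The objective is to find

$$\Theta_{\max}\triangleq\sup\{\text{peaks of all flights}\}.$$

Note that (1) and (2) are invariant under the reflection $(v_1,\theta)\mapsto(-v_1,-\theta)$ and under the time reversal $(v_1,v_2,\theta)(t)\mapsto(-v_1,-v_2,\theta)(-t)$.

## III. Tilt Limit under Velocity Constraints

In this section, we first construct recoveries from a tilted rest state. We then show that no noninverted flight does better, and finally examine inversion.

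### A. Elementary Maneuvers

A *kick* of size $s\ge0$ instantly changes $(v_1,v_2,\dot\theta)$ by $s(\sin\theta,\cos\theta,\sigma)$, where $|\sigma|\le1$. *Free fall* means $a=0$. *Level flight* means $|\theta|<\pi/2$ and $a=1/\cos\theta$, so that $v_2$ is constant, though not necessarily zero, and $\dot v_1=\tan\theta$.

**Proposition III.1.** Every state sufficiently close to hover is recoverable. Moreover, a safe trajectory with finitely many kicks that ends at hover can be replaced by a safe trajectory of (1) with the same endpoints.

*Proof.* The hover input $(a,\ddot\theta)=(1,0)$ is interior to the input set. The linearization at hover consists of a single and a triple integrator, and is thus controllable. By the linear test for local controllability [11], all nearby states can be steered exactly to hover within a prescribed neighborhood of it.

Next, replace each kick by the input $(a,\ddot\theta)=(s,\sigma s)/\varepsilon$ on an inserted interval of length $\varepsilon$, and keep the other inputs. As $\varepsilon\to0$, the velocity on an inserted interval approaches the segment joining its values before and after the kick. This segment lies in the open convex box (2). On the other intervals, the state converges uniformly. For small $\varepsilon$, the new trajectory is therefore safe and ends close enough to the same hover state to be steered to it. ∎

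Define

$$\eta(\theta)\triangleq\operatorname{atanh}(\sin\theta),\qquad L_0(\omega)\triangleq\int_0^\omega\tanh\frac{\omega^2-s^2}{2}\,ds .$$

Note that $\eta'=1/\cos\theta$, that $\sinh\eta=\tan\theta$, and that $L_0$ is increasing with $L_0(\omega)\le\omega^3/3$.

In level flight with the full restoring moment $\ddot\theta=-a\operatorname{sign}\theta$, the quantity $\dot\theta^2/2+\eta(|\theta|)$ is constant and $|dv_1|=|\sin\theta\,d\dot\theta|$. Hence $v_1$ changes by $L_0(\omega)$ in magnitude between a crossing of $\theta=0$ at rate $\omega$ and the adjacent turning point.

**Proposition III.2.** Let $\omega\ge0$ and $L_0(\omega)\le L<A$. Then the state $(L,0,0,-\omega)$ is recoverable to the hover state with $\theta=0$.

*Proof.* Choose $\kappa\in(0,1)$ with $L/\kappa<A$. Use level flight, with the full restoring moment while $|\theta|$ increases and $\kappa^2$ times that moment while $|\theta|$ decreases. Each return then retraces the outward motion at $\kappa$ times the rate.

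Excursion number $n\ge0$ starts at rate $\kappa^n\omega$, lasts at most $(1+1/\kappa)\kappa^n\omega$, and changes $v_1$ by

$$(-1)^{n+1}(1+1/\kappa)L_0(\kappa^n\omega).$$

These changes alternate in sign and decrease in magnitude, so $v_1$ stays in $[-L/\kappa,L]$. The inputs are bounded and the durations are summable. Thus $\theta=\dot\theta=v_2=0$ is reached safely in finite time.

Finally, continue in level flight along a smooth, compactly supported $\theta(t)$ of one sign, with $|\ddot\theta|\le1$ and with $\int\tan\theta\,dt$ canceling the remaining $v_1$. This brings $v_1$ monotonically to zero. ∎

### B. Maneuver Synthesis

Let $\Theta\in(0,\pi)$ and $c>0$. If $c\cos\Theta\le B$, set $s_0\triangleq c$ and $\theta_1\triangleq\Theta$. Otherwise $\Theta<\pi/2$, and we define $s_0$ and $\theta_1$ by

$$s_0\triangleq B/\cos\Theta,\qquad \eta(\theta_1)=\eta(\Theta)-(c^2-s_0^2)/2 .$$

In both cases, define

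$$\theta_2\triangleq\theta_1-c\,(B+s_0\cos\Theta).$$

The pair $(\Theta,c)$ is *admissible* if $0<\theta_2<\pi/2$. In that case $\theta_2<\theta_1$ and $|s_0\cos\Theta|\le B$, and we set $\Omega\triangleq\sqrt{c^2+2\eta(\theta_2)}$.

The *swing* of an admissible pair starts from the rest state $(0,0,\Theta,0)$ and uses only one rotor, so that $\ddot\theta=-a$. It has four phases.

1. Apply a kick of size $s_0$.
2. If $s_0<c$, use level flight at $v_2=B$ until $\theta=\theta_1$, where $\dot\theta=-c$.
3. Fall freely until $\theta=\theta_2$, where $v_2=-B$.
4. Use level flight at $v_2=-B$ until $\theta=0$, where $\dot\theta=-\Omega$.

Along the swing, $|\dot\theta|$ equals the accumulated impulse $s=\int a\,dt$, and $dv_1=\sin\theta\,ds$. Hence $v_1$ increases from $0$ to

$$L(\Theta,c)\triangleq s_0\sin\Theta+\int_{s_0}^{c}\tanh\Big(\eta(\Theta)+\frac{s_0^2-s^2}{2}\Big)ds+\int_c^\Omega\tanh\frac{\Omega^2-s^2}{2}\,ds, \tag{3}$$

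where the first integral is omitted if $s_0=c$. Define

$$\Theta_*(A,B)\triangleq\sup\{\Theta:\ (\Theta,c)\text{ is admissible and }L(\Theta,c)<A\text{ for some }c\}. \tag{4}$$

**Proposition III.3.** Let $(\Theta,c)$ be admissible with $L(\Theta,c)<A$. Then $(0,0,\Theta,0)$ is recoverable, and some flight passes through this state.

*Proof.* The quantities above are continuous in $B$. We may therefore perform the swing with $B$ replaced by a slightly smaller $b$, keeping admissibility and $L<A$. This swing is safe. At its end, a kick of size $b$ produces the state $(L,0,0,-\omega)$, where $\omega=\max\{\Omega-b,0\}$.

We claim that $L_0(\omega)\le L$. Assume that $\Omega>b$, and let $T(s)=\tanh((\Omega^2-s^2)/2)$. For $b\le s\le\Omega$, we have $(\Omega-b)^2-(s-b)^2\le\Omega^2-s^2$, so $L_0(\omega)\le\int_b^\Omega T\,ds$. Since $\theta_1>\theta_2$, (3) gives $L\ge s_0\sin\Theta+\int_{s_0}^\Omega T\,ds$. Thus

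$$L-L_0(\omega)\ge s_0\sin\Theta-\max\{s_0-b,0\}\ge0,$$

because $s_0(1-\sin\Theta)\le s_0|\cos\Theta|\le b$.

Propositions III.1 and III.2 now give a recovery that ends at $\theta=0$. Preceding it by its time reversal gives the flight. ∎

### C. Optimality Analysis

A *certificate* on $[0,\Theta]$ is a pair of continuous, piecewise $C^1$ functions $q,\mu$ such that $q(0)=\mu(0)=0$, $q'\ge0$, $\mu\ge0$, and

$$\sin y-\mu(x)\cos y\ge q(x),\qquad 0\le x\le y\le\Theta. \tag{5}$$

Its *value* is

$$D\triangleq2\int_0^\Theta\sqrt{\mu q'}\,dx-B\int_0^\Theta|\mu'|\,dx .$$

**Proposition III.4.** Consider a flight with peak $\Theta\in(0,\pi)$.

(a) Every certificate on $[0,\Theta]$ has value $D<A$.

(b) If $\delta\triangleq\Theta-\pi/2>0$, then $4\delta\sin\delta<B^2$.

*Proof.* By reflection and a time shift, let $\theta(0)=\Theta$, so that $\dot\theta(0)=0$. Let $t_-<0<t_+$ be the nearest zeros of $\theta$. On $[0,t_+]$, define

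$$s(t)\triangleq\int_0^ta\,d\tau,\qquad \vartheta(t)\triangleq\min_{[0,t]}\theta .$$

Then $\vartheta$ is Lipschitz and nonincreasing, runs from $\Theta$ to $0$, and satisfies $|\dot\vartheta|\le|\dot\theta|\le s$ almost everywhere.

Using (5) with $x=\vartheta$ and $y=\theta$ yields

$$\dot v_1\ge q(\vartheta)\,\dot s+\mu(\vartheta)(1+\dot v_2).$$

Integration by parts gives

$$\int_0^{t_+}q(\vartheta)\dot s\,dt=\int_0^{t_+}s\,q'(\vartheta)|\dot\vartheta|\,dt\ge\int_0^{t_+}q'(\vartheta)\dot\vartheta^2\,dt,$$

$$\int_0^{t_+}\mu(\vartheta)\dot v_2\,dt\ge-\mu(\Theta)v_2(0)-B\int_0^\Theta|\mu'|\,dx .$$

Since $q'\dot\vartheta^2+\mu\ge2\sqrt{\mu q'}\,|\dot\vartheta|$, it follows that

$$v_1(t_+)-v_1(0)\ge D-\mu(\Theta)v_2(0).$$

The same argument for the time-reversed flight gives $v_1(0)-v_1(t_-)\ge D+\mu(\Theta)v_2(0)$. Adding the two inequalities yields $2D\le v_1(t_+)-v_1(t_-)<2A$, which proves (a).

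For (b), let $t'>0$ be the first time at which $\theta=\pi/2$, and let $k=(\sin\delta)/\delta$. Concavity of the sine gives $-\cos\theta\ge k(\vartheta-\pi/2)$ on $[0,t']$. Integrating by parts as above,

$$v_2(0)-v_2(t')\ge\int_0^{t'}(1+k\dot\vartheta^2)\,dt\ge2\delta\sqrt k=2\sqrt{\delta\sin\delta}.$$

Adding the time-reversed inequality gives $4\sqrt{\delta\sin\delta}<2B$. ∎

Next, we construct a certificate whose value equals the cost (3) of a swing. Fix an admissible pair, and let $w(\theta)$ be the value of $|\dot\theta|$ along its swing after the kick. The function $w$ is continuous, positive, and nonincreasing. It equals $c$ on the free-fall interval $[\theta_2,\theta_1]$. On the *powered intervals*, namely $[0,\theta_2]$ and, if $s_0<c$, $[\theta_1,\Theta]$, it satisfies $w'=-1/(w\cos\theta)$.

Let $\mu$ be the continuous function with $\mu(0)=0$ that satisfies

$$\Big(\frac{\mu\cos\theta}{w}\Big)'=\frac{\cos\theta}{w} \tag{6}$$

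on the powered intervals and equals a constant $\mu_c$ on $[\theta_2,\theta_1]$. Define

$$q(\theta)\triangleq\int_0^\theta\frac{\mu}{w^2}\,dx,\qquad \gamma\triangleq\cos\theta+\mu\sin\theta-\frac{\mu}{w^2}.$$

Note that $\mu$ and $q$ are positive on $(0,\Theta]$, and that (6) is equivalent to $\mu'\cos\theta=\gamma$. Since $c<w\le\Omega$ on $[0,\theta_2)$, integrating (6) gives

$$\frac c\Omega\tan\theta_2\le\mu_c<\tan\theta_2. \tag{7}$$

Let $\Gamma(c)$ be the mean of $\gamma$ over $[\theta_2,\theta_1]$. The pair $(\Theta,c)$ is *balanced* if $\Gamma(c)=0$.

**Proposition III.5.** Let $0<\Theta\le\pi/2$, or let $\Theta=\pi/2+\delta$ with $0<\delta<\pi/2$ and $4\delta\sin\delta<B^2$. Then $(\Theta,c)$ is admissible and balanced for some $c$.

*Proof.* The function $\Gamma$ is continuous on each interval of admissible $c$, so it suffices to find a sign change. Two limits follow from (7).

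- If $\theta_2\to0$ while $c$ tends to a positive limit, then $\mu_c\to0$ and $\Gamma\to(\sin\theta_1)/\theta_1>0$.
- If $\theta_2\to\pi/2$ with $c$ bounded, then $\tan\theta_2/\Omega=\sinh\eta(\theta_2)/\Omega\to\infty$. In particular, $\mu_c\to\infty$ if $c$ has a positive limit.

First, let $\Theta\le\pi/2$. Since $\theta_2\le\Theta-cB$, there is an admissible interval $(0,c_1)$ with $\theta_2(c_1)=0$, and $\Gamma>0$ near $c_1$. As $c\to0$, we have $\theta_2\to\Theta$, and (7) gives $\mu_c/c^2\to\infty$. Thus $\Gamma\le1+\mu_c(1-c^{-2})\to-\infty$.

Next, let $\delta>0$. Then

$$\theta_2=\pi/2+\delta-cB+c^2\sin\delta,$$

which equals $\pi/2$ at two values $0<c_-<c_+$ with $c_-c_+=\delta/\sin\delta$. As $c\to c_\pm$ from within $(c_-,c_+)$,

$$\frac{\Gamma}{\mu_c}\to\frac{\sin\delta}{\delta}-\frac1{c_\pm^2}=\frac1{c_-c_+}-\frac1{c_\pm^2}.$$

Hence $\Gamma<0$ near $c_-$ and $\Gamma>0$ near $c_+$. The admissible interval that begins at $c_-$ ends either at $c_+$ or at a zero of $\theta_2$. In both cases, $\Gamma$ changes sign on it. ∎

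**Proposition III.6.** Let $(\Theta,c)$ be admissible and balanced, with $\Theta\le3\pi/4$. Then $(q,\mu)$ is a certificate with value $L(\Theta,c)$.

*Proof.* Define $S\triangleq\sin\theta-\mu\cos\theta-q$. Then $S(0)=0$ and $S'=\gamma-\mu'\cos\theta$. Thus $S'=0$ on the powered intervals, and $S'=\gamma$ on $[\theta_2,\theta_1]$. On the latter interval, $\gamma$ has zero mean, and (7) gives $\gamma'=-\sin\theta+\mu_c\cos\theta<0$. Therefore $S=0$ on the powered intervals and at $\Theta$, $S\ge0$ everywhere, and

$$\gamma(\theta_2)>0>\gamma(\theta_1). \tag{8}$$

If $x\le y\le\pi-x$, then $\sin y\ge\sin x$ and $\cos y\le\cos x$, so (5) follows from $S(x)\ge0$. This covers all $x$ and $y$ if $\Theta\le\pi/2$. The remaining case of (5) is verified in the Appendix.

Next, consider a zero of $\gamma$ inside a powered interval. There $\mu'=0$ and $S=0$, so

$$\gamma'=-q+2\mu w'/w^3<0 .$$

Hence $\gamma$ can cross zero only downward. By (8), $\gamma>0$ on $(0,\theta_2]$ and $\gamma<0$ on $[\theta_1,\Theta]$. It follows that $\mu$ increases to $\mu_c$ and is nonincreasing afterward, so that

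$$\int_0^\Theta|\mu'|\,d\theta=2\mu_c-\mu(\Theta).$$

Finally, the swing applies thrust only where $S=0$. Thus $L=\int(q+\mu\cos\theta)\,ds$, with the kick included. Since $w(\Theta)=s_0$,

$$\int q\,ds=q(\Theta)s_0-\int_0^\Theta qw'\,d\theta=\int_0^\Theta\frac\mu w\,d\theta .$$

Using $\cos\theta\,ds=dt+dv_2$, and noting that $v_2$ changes only in phases 1 and 3,

$$\int\mu\cos\theta\,ds=\int_0^\Theta\frac\mu w\,d\theta+\mu(\Theta)s_0\cos\Theta-\mu_c(B+s_0\cos\Theta).$$

Either $s_0\cos\Theta=B$ or $\mu(\Theta)=\mu_c$. In both cases, the last two terms sum to $-B(2\mu_c-\mu(\Theta))$. Since $\sqrt{\mu q'}=\mu/w$, we obtain $L=D$. ∎

### D. Inversion Analysis

**Proposition III.7.** If $B(A+B)>\pi/2$, then some flight is inverted.

*Proof.* Choose $\alpha\in(0,A)$ and $b_0\in(0,B)$ with $b_0(\alpha+b_0)>\pi/2$, and let $0<b\le b_0$. From hover, level flight as at the end of the proof of Proposition III.2, followed by free fall, reaches $(-\alpha,-b,0,0)$. A kick of size $2b$ then gives $v_2=b$ and $\dot\theta=2b$.

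Continue in level flight with $\ddot\theta=a$ until $v_1=\alpha$. The final rate $c_b$ and angle $\theta_b<\pi/2$ satisfy

$$\int_{2b}^{c_b}\tanh\frac{s^2-4b^2}{2}\,ds=2\alpha,\qquad 2\eta(\theta_b)=c_b^2-4b^2,$$

so $c_b\ge2(\alpha+b)$. Free fall to $\theta=\pi$ takes the time $\tau(b)=(\pi-\theta_b)/c_b$.

These formulas define a continuous function $\tau$ on $[0,b_0]$ with $\tau(0)>0$ and $\tau(b_0)<b_0$. Choose $b$ such that $\tau(b)=b$. Then $v_2=0$ when $\theta=\pi$. Taking this instant as $t=0$, the symmetry

$$(v_1,v_2,\theta)(t)\mapsto(v_1,-v_2,2\pi-\theta)(-t)$$

continues the trajectory safely to hover at $\theta=2\pi$. Proposition III.1 removes the kicks. ∎

**Proposition III.8.** If

$$B\big(3A+2B+\sqrt{\pi/2}\big)\le\pi/4, \tag{9}$$

then no flight is inverted.

*Proof.* Consider an inverted flight. By reflection, assume that $\theta=\pi$ when $|\theta|$ first equals $\pi$. Let $[t_1,t_2]$ be the maximal interval around that time on which $\theta\in[\pi/2,3\pi/2]$, and let $Y=\int_{t_1}^{t_2}a|\cos\theta|\,dt$. Then

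$$Y+t_2-t_1=v_2(t_1)-v_2(t_2)<2B,\qquad \int_{t_1}^{t_2}|\dot\theta|\,dt\ge\pi. \tag{10}$$

Fix $t\in[t_1,t_2]$ with $\dot\theta(t)\ne0$, and let $t_0$ be the last zero of $\dot\theta$ before $t$. On $[t_0,t]$, the angle is monotone and lies in $(-\pi,3\pi/2]$. Let $I\subset[t_0,t]$ be the interval, possibly empty, on which $|\theta|<\pi/2$.

Let $\tau\in[t_0,t]$. Since $\sin\theta$ changes sign at most twice, $\int_\tau^ta|\sin\theta|\le6A$. The contributions to $\int_\tau^ta|\cos\theta|$ from $\theta\le-\pi/2$, from $I$, and from $\theta\ge\pi/2$ are at most $2B$, $2B+|I\cap[\tau,t]|$, and $Y$, respectively. Since $|\ddot\theta|\le a(|\sin\theta|+|\cos\theta|)$,

$$|\dot\theta(\tau)|\ge N-|I\cap[\tau,t]|,\qquad N\triangleq|\dot\theta(t)|-6A-4B-Y .$$

If $N>0$, then $\tau=t_0$ gives $|I|\ge N$. Integrating over the last $N$ time units of $I$ then gives $N^2/2\le\pi$.

Thus $|\dot\theta|\le K+Y$ on $[t_1,t_2]$, where $K=6A+4B+\sqrt{2\pi}$. It follows from (10) and $K^2\ge\pi$ that

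$$2B>Y+\frac{\pi}{K+Y}\ge\frac\pi K,$$

which contradicts (9). ∎

### E. Exact Tilt Limit

**Theorem 1.** Consider the bicopter (1) with the velocity constraints (2).

(i) Some flight is inverted if $B(A+B)>\pi/2$. No flight is inverted if (9) holds, and in particular if $B(A+B)\le1/9$.

(ii) If no flight is inverted, then

$$\Theta_{\max}=\Theta_*(A,B)\le3\pi/4,$$

where $\Theta_*$ is given by (3) and (4).

(iii) If no flight is inverted, then $\Theta_*$ is also the supremum of the angles $\theta_0\in(0,\pi]$ for which the rest state $(0,0,\theta_0,0)$ is recoverable. From a rest state with $\theta_0\in(\Theta_*,\pi]$, no safe trajectory converges to hover.

*Proof.* If $B(A+B)\le1/9$, then $B\le1/3$, and the left side of (9) is at most $(1+\sqrt{\pi/2})/3<\pi/4$. Thus (i) follows from Propositions III.7 and III.8.

Now assume that no flight is inverted. Proposition III.7 gives $B^2<\pi/2$. Let $\Theta>0$ be the peak of a flight. If $\delta=\Theta-\pi/2>0$, then Proposition III.4(b) gives $\delta\sin\delta<B^2/4<\pi/8$, and hence $\delta<\pi/4$. Thus $\Theta<3\pi/4$ in all cases.

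Propositions III.5 and III.6 therefore provide an admissible pair $(\Theta,c)$ and a certificate with value $L(\Theta,c)$. Proposition III.4(a) gives $L(\Theta,c)<A$, so $\Theta_{\max}\le\Theta_*$. Proposition III.3 gives the reverse inequality, which proves (ii).

Finally, suppose that a safe trajectory from $(0,0,\theta_0,0)$ reaches or converges to hover at $\theta=2\pi n$. By Proposition III.1, we may assume that it arrives in finite time. Preceding it by its time reversal and subtracting $2\pi n$ gives a flight with peak at least $|\theta_0-2\pi n|\ge\theta_0$. Hence $\theta_0\le\Theta_*$. Together with Proposition III.3, this proves (iii). ∎

**Corollary 1.** Assume that no flight is inverted and that $A\ge13B^3/3$. Define $R\ge2B$ and $X$ by

$$\frac{R^3}{3}+\frac{BR^2}{2}-\frac{B^3}{3}=A,\qquad X\triangleq\frac{R^2-B^2}{2}+BR .$$

If $X\le1/\sqrt2$, then

$$\arcsin\tanh\big((9A^2/8)^{1/3}\big)\le\Theta_{\max}\le\arcsin X. \tag{11}$$

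In particular, as $A\to0$ and $B^3/A\to0$,

$$\Theta_{\max}\sim\Big(\frac{9A^2}{8}\Big)^{1/3}=\Big(\frac{9\,m\ell\,\overline x_{21}^2}{8\,gJ}\Big)^{1/3}. \tag{12}$$

*Proof.* Let $0<\omega^3<3A$ and $\eta(\theta_0)=\omega^2/2$. Level flight with the full restoring moment takes the rest state at $\theta_0$ to $(L_0(\omega),0,0,-\omega)$, where $L_0(\omega)<A$. Proposition III.2 and time reversal give the lower bound.

For the upper bound, define $\hat\mu(\xi)$ on $[0,X]$ in three pieces:

- at $\xi=(R^2-s^2)/2$ with $s\in[R/2,R]$, let $\hat\mu=s(R-s)$;
- for $\xi\in[3R^2/8,\ 3R^2/8+BR]$, let $\hat\mu=R^2/4$;
- at $\xi=BR+(R^2-s^2)/2$ with $s\in[B,R/2]$, let $\hat\mu=s(R-s)$.

Let $\hat q=\xi-\hat\mu$. Then $\hat q'=(R-s)/s$ on the outer pieces, and $\hat q'=1$ on the middle piece. Hence

$$2\int_0^X\!\sqrt{\hat\mu\hat q'}\,d\xi-B\int_0^X\!|\hat\mu'|\,d\xi=2\int_B^R(R-s)s\,ds+BR^2-B\Big(\frac{R^2}2-B(R-B)\Big)=A .$$

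Suppose that a flight has peak $\Theta\ge\beta\triangleq\arcsin X$. Theorem 1 gives $\Theta\le3\pi/4\le\pi-\beta$. Define $q$ and $\mu$ by composing $\hat q$ and $\hat\mu$ with $\xi(x)=\sin\min\{x,\beta\}$. For $x\le y\le\Theta$,

$$\sin y-\mu(x)\cos y\ge\xi(x)-\mu(x)=q(x),$$

so $(q,\mu)$ is a certificate. Since $\sqrt{\cos x}\ge\cos x$ on $[0,\beta]$, its value is at least $A$. This contradicts Proposition III.4(a) and proves (11).

In the limit (12), all the hypotheses eventually hold, and $R^3\le3A$ gives $X\le(3A)^{2/3}/2+B(3A)^{1/3}$. The two sides of (11) are thus asymptotically equal. ∎

**Remark 1.** Position bounds, rotor saturation, and the dynamic extension used in [1] only remove trajectories, so all the impossibility statements remain valid under them. Conversely, each flight constructed above has finite duration, and thus lies in the safe set of [1] if the position bounds are large enough.

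**Remark 2.** The restriction $f_1,f_2\ge0$ is essential. If only $F\ge0$ is required, then a pure moment turns the bicopter through $2\pi$ in arbitrarily short time, and every velocity box permits inversion.

## IV. Numerical Example

The simulation in [1] uses $m=1$ kg, $J=0.2\ \mathrm{kg\,m^2}$, $\ell=0.2$ m, and speed bounds of $0.5$ m/s. With $g=9.81\ \mathrm{m/s^2}$, we have $\rho=1$ m and $A=B\approx0.1596$. Since $B(A+B)\approx0.051<1/9$, no flight is inverted.

Corollary 1 gives $R\approx0.7123$ and $X\approx0.3547$, so $\Theta_{\max}<20.8^\circ$.

For a lower bound, take $\Theta=0.35$ rad and $c=0.36$. Then $s_0\approx0.1699$, $\theta_1\approx0.3023$, $\theta_2\approx0.1874$, and $\Omega\approx0.7117$. Using $\tanh x\le x$ in (3) yields

$$L<0.0583+0.0638+0.0368=0.1589<A .$$

Consequently,

$$20.0^\circ<\Theta_{\max}<20.8^\circ .$$

The Landau–Kolmogorov value for the small-angle, constant-altitude model is $17.5^\circ$, so the actual vehicle can exceed it.

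If this bicopter is released from rest at a tilt of $21^\circ$, then every controller that keeps it in the safe set and brings it to hover must command a negative rotor force. Such forces are allowed in [1]. With conventional rotors, no choice of gains, Lyapunov function, or motor size can provide the same guarantee from that state.

## V. Conclusions

This paper showed that, for a planar bicopter with nonnegative rotor forces, a velocity box either permits inversion or imposes the exact tilt limit (4) on hover-to-hover flights. In the second case, the same angle is the supremum of the tilts from which the vehicle can be recovered after release from rest. The limit is approached by a kick, a possible climb at the speed bound, a free fall, and a descent at the speed bound.

The boundary between the two cases was located only up to a constant factor in $B(A+B)$, and its exact form remains open. The recoveries constructed here are open loop, and a feedback law that attains the limit was not designed. The spatial multicopter, whose attitude dynamics include gyroscopic terms, requires a separate analysis.

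## Appendix

### A. Certificate inequality beyond the horizontal

We complete the proof of Proposition III.6 by verifying (5) for $\Theta=\pi/2+\delta$ with $0<\delta\le\pi/4$. In this case, $\theta_1=\Theta$.

Fix $x\in[0,\Theta]$. The function $y\mapsto\sin y-\mu(x)\cos y$ is a positive multiple of $\sin(y-\arctan\mu(x))$. At $y=x$, it is at least $q(x)\ge0$, since $S(x)\ge0$. It is therefore concave on $[x,\Theta]$, and it suffices to prove that

$$\sin\Theta-\mu(x)\cos\Theta\ge q(x). \tag{13}$$

For $x\in[\theta_2,\Theta]$, the left side of (13) equals $q(\Theta)\ge q(x)$, because $S(\Theta)=0$. The case $x\le\pi-\Theta$ was covered in the proof of Proposition III.6.

It remains to consider $\pi-\Theta<x\le\theta_2$. There $S(x)=0$, so $\mu=(\sin x-q)/\cos x$, and (13) is equivalent to

$$q(x)\le p(x)\triangleq\frac{\sin(\Theta-x)}{\cos x-\cos\Theta}=\cos\delta-\sin\delta\,\cot\frac{\Theta+x}{2}.$$

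Since $(\Theta+x)/2\in[\pi/2,\ \pi/2+\delta/2]$, we have $p\ge\cos\delta$ and $p'\le\tan(\delta/2)$. Hence

$$xp'(x)\le\frac\pi2\tan\frac\pi8<\cos\frac\pi4\le p(x),$$

so $p(x)/x$ is decreasing on this interval.

It follows from (6) that, on $[0,\theta_2]$,

$$q'(x)=\frac1{w(x)\cos x}\int_0^x\frac{\cos z}{w(z)}\,dz,$$

which is increasing. Since $q(0)=0$, the ratio $q(x)/x$ is also increasing. Using (13) at $x=\theta_2$, where it is already established, we obtain

$$\frac{q(x)}x\le\frac{q(\theta_2)}{\theta_2}\le\frac{p(\theta_2)}{\theta_2}\le\frac{p(x)}x,$$

which proves (13). ∎
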